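# The Value of Adaptivity in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adaptivity can accelerate stochastic zeroth-order (ZO) optimization. Consider finding an $\varepsilon$-stationary point of a nonconvex loss with initial gap $\Delta$, Hessian bounded by a matrix $H$, and gradient noise covariance bounded by a matrix $\Sigma$. Our results hold for each fixed pair $(H,\Sigma)$ of sufficiently large effective ranks and all small $\varepsilon$. With one isotropic perturbation per sample, the complexity is $\Theta(\Delta\operatorname{tr}H\operatorname{tr}\Sigma/\varepsilon^4)$. Thus no optimizer, whatever its memory, beats tuned ZO-SGD by more than a constant factor. If the optimizer may choose its perturbations, $\operatorname{tr}H\operatorname{tr}\Sigma$ is replaced by $(\operatorname{tr}G)^2$, where $G$ is the matrix geometric mean of $H$ and $\Sigma$. This rate is tight up to constants when the matrices commute, and up to the squared logarithm of the speedup in general. It is attained by a new method, GEMZO, and it can be attained without knowing $H$ or $\Sigma$. We also treat several perturbations per sample and $\ell_1$-stationarity.

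## 1 Introduction

ZO methods fine-tune large models with forward passes alone, and their main attraction is a small memory footprint (Malladi et al., 2023). Adaptive variants such as ZO-Adam (Chen et al., 2019) and $\mathcal R$-AdaZO (Shu et al., 2025) give up part of this saving to store statistics for every coordinate.

Dbouk et al. (2026) question whether that memory buys anything. They show that the second moment of an isotropic ZO gradient is nearly equal across coordinates. In their experiments, tuned ZO-SGD and their one-scalar method MEAZO both perform as well as ZO-Adam. Their argument concerns one statistic, however. A different statistic, a full preconditioner or a learned perturbation distribution might still do much better.

Existing lower bounds do not decide this. The $\Omega(d\varepsilon^{-4})$ bounds of Zhang et al. (2026) and Xia & Yuan (2026) take a worst case over all geometries, while adaptive methods are meant to exploit a favorable one. What is needed is the complexity for each geometry separately.

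In this work, we describe the geometry by a curvature bound $H$ and a noise covariance bound $\Sigma$. The value of adaptivity turns out to be governed by one number,
$$
\rho=\frac{\operatorname{tr}G}{\sqrt{\operatorname{tr}H\operatorname{tr}\Sigma}}\in(0,1],
\qquad
G=H^{1/2}\big(H^{-1/2}\Sigma H^{-1/2}\big)^{1/2}H^{1/2}. \tag{1}
$$
Adapting only the update rule gains at most a constant factor, however heterogeneous $H$ and $\Sigma$ are (Theorem 3.1). Adapting the perturbations as well gains a factor $\rho^{-2}$, up to $\log^2(12/\rho)$ (Corollary 4.2). Hence the gain comes from a *mismatch* between curvature and noise, and it disappears when the two are proportional.

The improved rate is achieved by a **ge**ometric-**m**ean **z**eroth-**o**rder method, GEMZO. It moves in a different direction from the one it perturbs, and its expected step is in general a non-symmetric linear image of the gradient.

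## 2 Problem Setup and Notation

**Notation.** Unmarked norms are Euclidean or operator norms. The effective rank of a matrix $A\succ0$ is $r(A)=\operatorname{tr}A/\|A\|$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Setup.** We minimize $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$.

**Definition 2.1 (Problem class).** Let $H,\Sigma\succ0$ and $\Delta>0$. The class $\mathcal P(H,\Sigma,\Delta)$ consists of the problems with $F\in C^2$, $f(\cdot;\xi)\in C^1$ and $F(0)-\inf F\le\Delta$ such that, for all $x$,
$$
-H\preceq\nabla^2F(x)\preceq H,\qquad \mathbb E\nabla f(x;\xi)=\nabla F(x),\qquad \operatorname{Cov}\nabla f(x;\xi)\preceq\Sigma .
$$

**ZO Optimization.** Each query uses a fresh sample and $q\ge1$ perturbations.

**Definition 2.2 (Query).** A query consists of points $x,x'$ and a matrix $U=[u_1,\dots,u_q]$. Its answer is
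$$
U^\top\int_0^1\nabla f\big(x+s(x'-x);\xi\big)\,ds ,
$$
where $\xi$ is independent of the past.

Taking $x=x'$ gives $q$ directional derivatives, the small-radius limit of the usual finite differences. Taking $u_1=x'-x$ gives the exact loss difference $f(x';\xi)-f(x;\xi)$ at any distance. Taking $q=d$ and $U=I$ gives a stochastic gradient.

**Definition 2.3 (Optimizers).** A *free* optimizer chooses its queries and its output $\hat x$ by any measurable randomized rule. An *isotropic* optimizer is the same, except that before each query it is handed independent $u_i\sim\mathcal N(0,I)$, which it must use.

Let $T_{\rm free}$ and $T_{\rm iso}$ be the smallest numbers of queries with which such optimizers achieve $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $2/3$ on every problem in $\mathcal P(H,\Sigma,\Delta)$. The optimizers may know $H,\Sigma,\Delta$ and use unlimited memory and computation.

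**All results below hold for $\varepsilon\le\varepsilon_0(H,\Sigma,\Delta,q)$.** The dimension does not grow as $\varepsilon\to0$.

## 3 Adaptivity with Isotropic Perturbations

ZO-SGD, ZO-Adam, $\mathcal R$-AdaZO and MEAZO are isotropic optimizers: exactly so for $q=1$, and in the small-radius limit for $q>1$. So is any method that applies momentum, normalization or a learned preconditioner to their gradient estimates.

**Theorem 3.1 (Optimality of ZO-SGD).** *If $r(H)\ge80$ and $r(\Sigma)\ge6q$, then*
$$
T_{\rm iso}\asymp\frac{\Delta\operatorname{tr}H\operatorname{tr}\Sigma}{q\,\varepsilon^4}.
$$
*ZO-SGD with a constant scalar step size attains this rate.*

The proof is in Appendix C.2. It shows that the expected Fisher information of an isotropic query about the gradient is at most $(2q/\operatorname{tr}\Sigma)I$. The loss of heterogeneity that Dbouk et al. observe in Adam's second moment therefore already occurs in the measurements.

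When the noise resembles the curvature, choosing the perturbations does not help either.

**Theorem 3.2 (Aligned noise).** *If $r(H)\ge80$ and $\Sigma/\operatorname{tr}\Sigma\succeq\alpha H/\operatorname{tr}H$ with $\alpha>0$, then*
$$
T_{\rm free}\ge c\,\alpha\,\frac{\Delta\operatorname{tr}H\operatorname{tr}\Sigma}{q\,\varepsilon^4}.
$$

The proof is in Appendix C.3. For a well-specified likelihood model, the gradient covariance at the true parameter is proportional to the Hessian. This local identity motivates the hypothesis, although it does not establish it globally.

## 4 GEMZO

**Design Intuition.** Consider the updates
$$
x_{t+1}=x_t-\eta v_t,\qquad
v_t=\frac1q\sum_{i=1}^q\big(u_i^\top\nabla f(x_t;\xi_t)\big)\,Pu_i,\qquad u_i\sim\mathcal N(0,S), \tag{2}
$$
with a uniformly random iterate as output. ZO-SGD has $P=S=I$. The leading noise cost of (2) is a product of two factors. One is the noise $\operatorname{tr}(S\Sigma)$ collected by a perturbation. The other is the curvature $\operatorname{tr}(SP^\top HP)$ met by the step. We balance them by requiring $P^\top HP=\Sigma$. Descent depends only on the symmetric part of $PS$, so $v_t$ need not be unbiased.

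**Update Rule.** GEMZO is (2) with
$$
P=H^{-1}G,\qquad PS+SP^\top=2I . \tag{3}
$$
Appendix C.1 gives the positive definite solution $S$ explicitly. If $\Sigma$ is proportional to $H$, GEMZO reduces to ZO-SGD.

### 4.1 Theoretical Guarantees

Define
$$
\Gamma^2=\frac{(\operatorname{tr}G)^2}{q}+\operatorname{tr}(G^2),
\qquad
\Lambda=\log_2\frac{144\operatorname{tr}H\operatorname{tr}\Sigma}{\Gamma^2}.
$$

**Theorem 4.1 (Main result).** *GEMZO gives $T_{\rm free}\le\lceil144\,\Delta\Gamma^2/\varepsilon^4\rceil$. Conversely, if $\Gamma\ge160\Lambda\|G\|$, then*
$$
T_{\rm free}\ge\frac{c}{\Lambda^2}\cdot\frac{\Delta\Gamma^2}{\varepsilon^4}.
$$
*If in addition $H$ and $\Sigma$ commute, the factor $\Lambda^{-2}$ can be omitted.*

The upper bound is proved in Appendix C.1. The lower bound takes three steps. We construct a function of 40 variables that requires a large amount of information to optimize (Lemmas B.1 and B.2). We place independent copies on orthogonal subspaces, where they compete for the information in each query (Lemma B.3). Finally, we choose these subspaces from a joint decomposition of $H$ and $\Sigma$ (Appendix C.3).

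**Corollary 4.2 (Value of adaptivity).** *Let $q=1$, $r(H)\ge80$, $r(\Sigma)\ge6$ and $r(G)\ge320\log_2(12/\rho)$. Then*
$$
\frac{c}{\rho^2}\le\frac{T_{\rm iso}}{T_{\rm free}}\le\frac{C\log^2(12/\rho)}{\rho^2}.
$$
*For commuting $H$ and $\Sigma$, the ratio is $\asymp\rho^{-2}$.*

*Proof.* Here $(\operatorname{tr}G)^2\le\Gamma^2\le2(\operatorname{tr}G)^2$ and $\Lambda\le2\log_2(12/\rho)$. Apply Theorems 3.1 and 4.1. ∎

GEMZO is given the geometry. For small $\varepsilon$, learning a suitable geometry costs only a constant factor.

**Theorem 4.3 (Unknown geometry).** *There is a free optimizer, given only $d,q,\varepsilon$, with the following property for every $H,\Sigma,\Delta$. On each problem in $\mathcal P(H,\Sigma,\Delta)$, with probability at least $2/3$, it halts within $C\Delta\Gamma^2/\varepsilon^4$ queries and outputs $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$.*

The proof is in Appendix C.4.

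### 4.2 Grouped Parameters

In first-order optimization, the benefit of coordinate-wise step sizes appears under the criterion $\|\nabla F(\hat x)\|_1\le\varepsilon$ (Jiang et al., 2025). Write $T^{(1)}_{\rm iso}$ and $T^{(1)}_{\rm free}$ for the corresponding complexities.

**Theorem 4.4 ($\ell_1$-stationarity).** *Let $H=\operatorname{diag}(\lambda_i)$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. Suppose the coordinates split into groups of size at least 40, with $(\lambda_i,\sigma_i)$ constant on each group. Put $s_i=\sqrt{\lambda_i}\,\sigma_i$. Then*
$$
T^{(1)}_{\rm free}\asymp\frac{\Delta}{\varepsilon^4}\left[\frac1q\Big(\sum_i s_i^{1/2}\Big)^4+\Big(\sum_i s_i^{2/3}\Big)^3\right].
$$
*If also $r(\Sigma)\ge6q$, then*
$$
T^{(1)}_{\rm iso}\asymp\frac{\Delta\operatorname{tr}\Sigma}{q\,\varepsilon^4}\Big(\sum_i\lambda_i^{1/3}\Big)^3 .
$$

The proof is in Appendix C.5. Under this criterion too, the isotropic complexity depends on the noise only through its trace. It is attained by step sizes proportional to $\lambda_i^{-1/3}$, whose ratios involve curvature alone.

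## 5 Examples

Let $0<\delta\le1/2$ and $n\ge C\log(1/\delta)$, so that Corollary 4.2 applies to both examples.

**Two groups.** Take $H=\operatorname{diag}(I_n,\delta I_n)$ and $\Sigma=\operatorname{diag}(\delta I_n,I_n)$. Then $G=\sqrt\delta\,I$ and $\rho^2\asymp\delta$. For $q=1$, no isotropic optimizer improves the order of ZO-SGD, while one perturbation scale per group saves a factor of order $1/\delta$.

**Rotated noise.** Let $a,b\in\mathbb R^2$ be unit vectors at an angle of $45^\circ$. Put $H_0=aa^\top+\delta I$, $\Sigma_0=bb^\top+\delta I$, $H=H_0\otimes I_n$ and $\Sigma=\Sigma_0\otimes I_n$. The formula for $2\times2$ matrices of equal determinant gives
$$
G=\sqrt{\det H_0/\det(H_0+\Sigma_0)}\;(H+\Sigma),
$$
so again $\rho^2\asymp\delta$. Here unbiased estimates of the form (2) miss the gain: if $PS=I$, the leading noise cost is
$$
\operatorname{tr}(S\Sigma)\operatorname{tr}(HS^{-1})\ge\|H^{1/2}\Sigma^{1/2}\|_*^2\ge n^2/2,
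$$
whereas GEMZO pays $(\operatorname{tr}G)^2\asymp\delta n^2$. The effect persists with full gradients. For $q=d$ we have $\Gamma^2\asymp\delta n$, while the usual SGD bound involves $\operatorname{tr}(H\Sigma)\asymp n$.

## 6 Discussion and Future Work

Related work is discussed in Appendix A. For Euclidean stationarity, our results extend the conclusion of Dbouk et al. from ZO-Adam to every isotropic optimizer. They also identify the gain that remains, which comes from fitting the perturbations to the mismatch between $H$ and $\Sigma$.

We do not know whether the factor $\Lambda^2$ is necessary for non-commuting matrices. The results concern the noise-dominated regime of small $\varepsilon$, and the absolute constants are far from practical. The optimizer in Theorem 4.3 searches through candidate geometries, so its threshold $\varepsilon_0$ can be extremely small. An efficient version with little memory would be valuable. Finally, our model does not cover variance reduction that reuses a sample across queries.

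## Appendix A. Related Work

### A.1 Zeroth-Order Gradient Estimation

Our descent argument follows Ghadimi & Lan (2013). Upper bounds involving the Hessian trace appear in Malladi et al. (2023) and Yue et al. (2023), so the new part of Theorem 3.1 is its lower bound. Perturbations have been shaped using curvature (Zhu, 2020; Zhao et al., 2025) and using the gradient direction (Ma & Huang, 2025). Thomas et al. (2019) study the joint effect of curvature and noise on preconditioned SGD.

The matrix geometric mean is due to Pusz & Woronowicz (1975). The number $\rho$ is Matsumoto's fidelity of the normalized matrices; see Cree & Sikora (2020).

### A.2 Lower Bounds

Arjevani et al. (2023) prove the first-order $\varepsilon^{-4}$ bound. Zhang et al. (2026) and Xia & Yuan (2026) prove ZO bounds of order $d\varepsilon^{-4}$. They allow sample reuse, which we do not. Their classes have scalar parameters, and their dimension grows with $1/\varepsilon$. Peng et al. (2026) obtain bounds in terms of the curvature trace, in which no noise covariance appears.

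The closest work in aim is Hong et al. (2026). They find the optimal Hessian-dependent rate for strongly convex losses with additive noise in the values, without prior knowledge of the Hessian. They also group a spectrum dyadically. Dividing a query's information among independent subproblems is a standard idea, used for two-point feedback by Duchi et al. (2015). Jiang et al. (2025) use separable instances for first-order $\ell_1$ lower bounds, where the quantity $\sum_i s_i^{2/3}$ also arises.

Zhou et al. (2026) and Ou (2026) give hard functions in fixed dimension for exact oracles. Lemma B.1 has the same architecture as the construction of Zhou et al.: a time axis, nested plateaus with random entrances and exits, and conditioning on the past of a leaf. We claim no novelty for that architecture. We give a complete version because noisy queries require the second-moment property (b) below.

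## Appendix B. General Definitions and Lemmas

### B.1 A Hard Function

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. For each integer $N\ge1$ there are a random smooth $\phi:\mathbb R^{40}\to\mathbb R$ and an integer $n\ge N$, together with $\sigma$-fields $\mathcal F_i$, $\mathcal F_i$-measurable vector fields $g_i$ and deterministic functions $w_i\ge0$ for $1\le i\le n$, such that for all $x$ and $i$:*

- *(a) $\|\nabla^2\phi(x)\|\le C_0$ and $\phi(0)-\inf\phi\le C_0N$;*
- *(b) $\mathbb E[\|\nabla\phi(x)-g_i(x)\|^2\mid\mathcal F_i]\le w_i(x)$ and $\sum_jw_j(x)\le C_0$;*
- *(c) $\Pr(\|\nabla\phi(x)\|<1/2\mid\mathcal F_i)\le1/100$.*

*Proof.* Write $x=(z,y)\in\mathbb R\times\mathbb R^{39}$ and regard $z$ as time. The main part of $\phi$ will be $z-V(z,y)$, where $V$ is the depth of a moving well that deepens at rate 2.

**Step 1: Profiles.** Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Fix a smooth nondecreasing $\theta:\mathbb R\to[0,1]$, equal to 0 below $1/3$ and to 1 above $2/3$. For a large absolute constant $R$, let $r_k=R^{(1.1)^k}$ for $k\ge0$, and let $r_{-1}=r_0$. Define
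$$
\chi_k(y)=\chi\Big(\frac{\|y\|}{r_k}\Big),\qquad
K_k(y)=\int_{\|y\|}^\infty(1-\chi(s))\,\chi\Big(\frac{s}{2r_k}\Big)ds,\qquad
W_k(z,y)=2z\chi_k(y)+K_k(y).
$$
The cone $K_k$ has radial slope $-1$ on $1\le\|y\|\le r_k$ and vanishes for $\|y\|\ge2r_k$. It satisfies $0\le K_k\le2r_k$, $\|\nabla K_k\|\le1$ and $\|\nabla^2K_k\|\le C$. The difference $K_{k+1}-K_k$ is radially nonincreasing, is constant on $\|y\|\le r_k$, and has Hessian norm at most $C/r_k$. We write $B(c,r)$ for a closed ball in $\mathbb R^{39}$.

**Step 2: Rooms.** A *room of level $k$* is a random function $V$ on $[0,L_k]\times\mathbb R^{39}$ together with an *exit* $e\in B(0,r_k/8)$. At level 0, take $V=W_0$, $L_0=r_3$ and $e=0$.

To build level $k+1$, put
$$
\ell=r_{k+2},\qquad m=m_k=\Big\lceil\frac{r_{k+4}}{L_k+4\ell}\Big\rceil,\qquad z_j=1+(j-1)(L_k+4\ell),\qquad L_{k+1}=z_{m+1}.
$$
By induction, $r_{k+3}\le L_k\le2r_{k+3}$. Take independent level-$k$ rooms $V^1,\dots,V^m$, called the children. Let $c_1=0$, and independently draw $c_2,\dots,c_{m+1}$ uniformly from $B(0,r_{k+1}/8)$. Let $e_j$ be $c_j$ plus the exit of $V^j$. The exit of the new room is $c_{m+1}$.

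On $0\le z\le1$, called stage 0, set
$$
V=2z\big[(1-\theta(z))\chi_{k+1}+\theta(z)\chi_k\big]+K_{k+1}.
$$
Cycle $j$ occupies $[z_j,z_{j+1}]$ and has five stages. Stage 1 has length $L_k$, and on it
$$
V=2z_j\chi_k(y-c_j)+V^j(z-z_j,y-c_j)+\mathbf 1_{j=1}\Big(1-\theta\big(\tfrac{z-1}{\ell}\big)\Big)(K_{k+1}-K_k)(y).
$$
Stages 2–5 each have length $\ell$. In a stage starting at $z_*$, write $\vartheta=\theta((z-z_*)/\ell)$ and define $V$ as follows.

| Stage | $V(z,y)$ |
|---|---|
| 2 | $W_{k-1}(z,y-e_j)+2z_j(1-\vartheta)[\chi_k(y-c_j)-\chi_{k-1}(y-e_j)]$ |
| 3 | $W_{k-1}(z,\;y-(1-\vartheta)e_j-\vartheta c_{j+1})$ |
| 4 | $[2z\chi_{k-1}+(1-\vartheta)K_{k-1}+\vartheta K_k]\,(y-c_{j+1})$ |
| 5 | $[2z(1-\vartheta)\chi_{k-1}+2z\vartheta\chi_k+K_k]\,(y-c_{j+1})$ |

**Step 3: Invariants.** We claim that every room of level $k$ has four properties.

1. It is smooth, equals $W_k$ near $z=0$, and equals $W_{k-1}(z,y-e)$ near $z=L_k$.
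2. It is radially nonincreasing on $\|y\|\ge r_k/2$ and vanishes on $\|y\|\ge2r_k$. Everywhere, $V\le2z+K_k(0)$.
3. At each point, $\|\nabla_yV\|\ge1$ or $|\partial_zV-1|\ge1-\delta_k$, where $\delta_k\le1/2$.
4. Its Hessian norm is bounded independently of $k$.

They hold at level 0 with $\delta_0=0$. Assume them at level $k$. For $k=0$, stage 2 is just $W_0(z,y-c_j)$. For $k\ge1$ and large $R$,
$$
B(e_j,r_{k-1})\subset\operatorname{int}B(c_j,r_k/2). \tag{4}
$$

*Properties 1 and 2.* Adjacent formulas agree near each junction; for the last term of stage 1 we use $\ell\le L_k$. All terms that are not radial about the origin are supported in $\|y\|<r_{k+1}/2$. The upper bound on $V$ follows from each formula, using (4) in stage 2.

*Property 3.* In stages 0, 3, 4 and 5, $V$ is a sum of radially nonincreasing functions with a common center. Let $r$ be $r_{k+1},r_{k-1},r_{k-1},r_k$ in these stages respectively. At distances in $[1,r]$ from the center, the cones give $\|\nabla_yV\|\ge1$. At smaller distances $\partial_zV=2$, and at larger distances $\partial_zV=0$, each up to an error $Cr_{k+1}/\ell$ caused by the cones.

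In stage 2 with $k\ge1$, the coefficient $2z-2z_j(1-\vartheta)$ of $\chi_{k-1}$ is nonnegative. By (4), the same argument applies on $B(e_j,r_{k-1})$. Outside this ball, $\partial_zV\le0$.

In stage 1, the terms added to the child are radially nonincreasing about $c_j$ and constant in $y$ on $B(c_j,r_k/2)$. By property 2 of the child, they cannot reduce $\|\nabla_yV\|$. They change $\partial_zV$ by at most $Cr_{k+1}/\ell$.

We can therefore take $\delta_{k+1}=\delta_k+Cr_{k+1}/r_{k+2}$, with $C$ independent of $R$. This stays below $1/2$ when $R$ is large.

*Property 4.* In stages 2–5, each term other than a cone has the form $a(z)\chi_i(y-c(z))$ with $i\in\{k-1,k\}$. Put $r=r_{k-1}$. Since $z\le2r_{k+4}\le2r^2$ and $\ell\ge r_{k+1}$,
$$
|a|\le Cr^2,\quad |a'|\le Cr,\quad |a''|\le C,\quad \|c'\|\le C,\quad \|c''\|\le C/r .
$$
These terms thus have Hessian norm at most $C$. So do the cone terms and stage 0. Stage 1 adds at most $C(r_{k+4}/r_k^2+1/r_k)$ to the bound for the child, and this is summable in $k$.

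**Step 4: The function $\phi$.** Call the level-0 descendants of a room its *leaves*. A room of level $k$ has $n_k=\prod_{j<k}m_j\le L_k$ leaves. Passing to the next level multiplies the length per leaf by at most $1+5r_{k+2}/r_{k+3}$, so this length stays bounded.

Choose $h\ge1$ with $n_{h-1}\le N<n_h$. Build a room $V$ of level $h$ with only $\lceil N/n_{h-1}\rceil\le m_{h-1}$ children. Step 3 still applies. This room has $n\in[N,2N]$ leaves, length $L\le CN$, and an exit $e$. Extend it by
$$
\begin{aligned}
V&=(2z-a(z))\chi_h+a(z)+K_h, & a(z)&=\int_0^z2\theta(-s)\,ds, && z\le0,\\
V&=W_{h-1}(b(z),y-e), & b(z)&=L+\int_0^{z-L}(1-\theta(s))\,ds, && z\ge L.
\end{aligned}
$$
Here $-2\le2z-a(z)\le0$ and $L\le b(z)\le L+1$. Set
$$
\phi(z,y)=z-V(z,y)+Q(y),\qquad Q(y)=\int_0^{\|y\|}\Big(1-\chi\Big(\frac s{2r_h}\Big)\Big)ds .
$$
This function is smooth, and its Hessian norm is at most $C$. Also $\phi(0)=-K_h(0)$ and $\phi\ge-L-2-K_h(0)$. This proves (a).

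For (c), consider three ranges of $z$.

- Let $z\le0$. If $\|y\|<1$, then $\partial_z\phi=-1$. Otherwise $Q-K_h$ has radial slope 1, so $\|\nabla_y\phi\|\ge1-C/r_h\ge1/2$.
- Let $0\le z\le L$. Adding $Q$ cannot reduce the norm of the $y$-gradient, by property 2. Property 3 gives $\|\nabla\phi\|\ge1/2$.
- Let $z\ge L$. If $1\le\|y-e\|\le r_{h-1}$, then $\|\nabla_y\phi\|\ge1$. Farther from $e$, we have $\partial_z\phi=1$.

Hence $\|\nabla\phi\|<1/2$ forces $\|y-e\|<1$.

Fix a leaf $i$. In each of its ancestors, let $j$ index the child containing the leaf, and reveal $c_1,\dots,c_j$ and all the randomness of $V^1,\dots,V^{j-1}$. Let $\mathcal F_i$ be generated by these variables. The positions of all ancestors are $\mathcal F_i$-measurable, and their exits are independent of $\mathcal F_i$. The probability in (c) is thus at most $(8/r_h)^{39}\le1/100$.

**Step 5: Proof of (b).** Let $I_0\subset\dots\subset I_h=[0,L]$ be the deterministic time intervals of leaf $i$ and its ancestors. Up to the end of $I_0$, the gradient of $\phi$ is $\mathcal F_i$-measurable. There we take $g_i=\nabla\phi$ and $w_i=0$.

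Suppose next that $z\in I_{k+1}$ lies after $I_k$. Use the coordinates of the ancestor of level $k+1$, and let $j$ index its child containing the leaf. The terms $z$ and $Q$ are $\mathcal F_i$-measurable, as are all terms added by higher ancestors. So is the term $2z_j(1-\vartheta)\chi_k(y-c_j)$ in stage 2 of cycle $j$. Let $g_i$ be the contribution of these terms to $\nabla\phi$, using the earlier stage's formula at a junction.

The rest of $\phi$ has bounded Hessian, and at time $z$ it is supported in a ball of radius at most $2r_k$. Its gradient is therefore zero outside that ball and at most $Cr_k$ inside. For $k\ge1$, the ball is one of the following.

- In stage 2 of cycle $j$, it is $B(e_j,2r_{k-1})$. Given $\mathcal F_i$, its center is uniform on a ball of radius $r_k/8$.
- In stage 3 of a cycle $j'\ge j$, it has radius $2r_{k-1}$ and center $(1-\vartheta)e_{j'}+\vartheta c_{j'+1}$. One of the two coefficients is at least $1/2$. After conditioning on the other variables, the center is uniform on a ball of radius at least $r_k/16$.
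- In all remaining stages, it is $B(c_{j'},2r_k)$ for some $j'>j$. Its center is uniform on a ball of radius $r_{k+1}/8$.

In each case, the ball contains a fixed $y$ with conditional probability at most $(32r_{k-1}/r_k)^{39}$. For $k=0$ this bound is trivial. We can therefore take
$$
w_i=\omega_k:=Cr_k^2\,(r_{k-1}/r_k)^{39}.
$$
For $z>L$, the same argument with $g_i=\nabla(z+Q)$ and the ball $B(e,2r_{h-1})$ gives $w_i=\omega_h$.

Rooms of the same level occupy disjoint time intervals. So at a given $z$, the value $\omega_k$ is assigned to at most $n_{k+1}\le2r_{k+4}$ leaves. For $k\ge1$ we have $r_{k-1}/r_k=r_k^{-1/11}$, and hence
$$
\sum_iw_i(x)\le C+C\sum_{k\ge1}r_k^{\,1.4641+2-39/11}\le C,
$$
because the exponent is negative. ∎

### B.2 Information Bounds

A bar denotes the average of a function over the segment queried in the current round.

**Lemma B.2.** *Consider a procedure with finitely many rounds and a random seed independent of $\phi$. In round $t$ it chooses a segment and a matrix $A_t$, and observes $A_t\overline{\nabla\phi}$ plus independent standard Gaussian noise. If $\mathbb E\sum_t\|A_t\|^2\le N/(2000C_0)$, its output satisfies $\Pr(\|\nabla\phi(\hat x)\|<1/2)\le1/8$.*

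*Proof.* Let $X_i=\sum_t\|A_t\|^2\,\overline{w_i}$. By (b), $\sum_i\mathbb EX_i\le N/2000$. Fix an $i$ with $\mathbb EX_i\le1/2000$. Modify the procedure so that it stops and outputs 0 just before the running sum defining $X_i$ would exceed $1/100$. This changes the output with probability at most $1/20$.

Let $\mathbb P$ be the joint law of the construction, the seed and the observations for the modified procedure. Let $\mathbb Q$ be the corresponding law when $g_i$ replaces $\nabla\phi$ in the observations. Under $\mathbb Q$, the queries and the output are conditionally independent of $\phi$ given $\mathcal F_i$. The chain rule, Jensen's inequality and (b) give
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\,\mathbb E_{\mathbb Q}\sum_t\big\|A_t(\overline{\nabla\phi}-\overline{g_i})\big\|^2\le\frac12\,\mathbb E_{\mathbb Q}X_i\le\frac1{200}.
$$
By Pinsker's inequality, the total variation distance is at most $1/20$. By (c), the event has $\mathbb Q$-probability at most $1/100$. The three contributions sum to less than $1/8$. ∎

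Discarding redundant columns of $U_t$, define the information matrix of query $t$ by
$$
J_t=U_t(U_t^\top\Sigma U_t)^{-1}U_t^\top .
$$
A *block system* consists of matrices $E_b\in\mathbb R^{d\times40}$ with orthonormal columns and mutually orthogonal ranges, and numbers $\lambda_b>0$ with $\sum_b\lambda_bE_bE_b^\top\preceq H$.

**Lemma B.3 (Direct sum).** *Fix a block system, weights $\pi_b>0$ summing to 1, and $p\in\{1,2\}$. If $p=1$, assume the columns of the $E_b$ are coordinate vectors. For $\varepsilon^2\le c\Delta\min_b\lambda_b$, there is a distribution on $\mathcal P(H,\Sigma,\Delta)$ with the following property. If an optimizer achieves $\|\nabla F(\hat x)\|_p\le\varepsilon$ with probability at least $2/3$, then the blocks satisfying*
$$
\mathcal I_b:=\mathbb E\sum_t\|E_b^\top J_tE_b\|\ \ge\ \frac{c\,\Delta\lambda_b\,\pi_b^{1-4/p}}{\varepsilon^4} \tag{5}
$$
*have total weight at least $1/3$.*

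*Proof.* Put $\gamma_b=(4\pi_b)^{1/p}\varepsilon$ and $N_b=\lfloor\pi_b\Delta\lambda_b/(4C_0^2\gamma_b^2)\rfloor$. The condition on $\varepsilon$ gives $N_b\ge1$. Draw independent functions $\phi_b$ from Lemma B.1 with $N=N_b$, and set
$$
F(x)=\sum_b\frac{4C_0\gamma_b^2}{\lambda_b}\,\phi_b\Big(\frac{\lambda_bE_b^\top x}{2C_0\gamma_b}\Big),\qquad
f(x;\xi)=F(x)+\xi^\top x,\qquad \xi\sim\mathcal N(0,\Sigma).
$$
By (a), this problem lies in $\mathcal P(H,\Sigma,\Delta)$. Moreover, $E_b^\top\nabla F=2\gamma_b\nabla\phi_b$.

Fix $b$, and treat the other functions as part of the seed. Subtract their contribution from each answer and whiten the noise. This gives the setting of Lemma B.2 with
$$
A_t=2\gamma_b(U_t^\top\Sigma U_t)^{-1/2}U_t^\top E_b,\qquad \mathbb E\sum_t\|A_t\|^2=4\gamma_b^2\,\mathcal I_b .
$$
Call block $b$ *solved* if $\|E_b^\top\nabla F(\hat x)\|<\gamma_b$. If (5) fails with a sufficiently small $c$, Lemma B.2 shows that $b$ is solved with probability at most $1/8$.

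When the optimizer succeeds, the unsolved blocks satisfy $\sum\gamma_b^p\le\varepsilon^p$, so their weight is at most $1/4$. The expected solved weight is therefore at least $\frac23\cdot\frac34=\frac12$. It follows that the blocks satisfying (5) have weight at least $\frac12-\frac18>\frac13$. ∎

**Lemma B.4 (Isotropic information).** *If $U$ has independent standard Gaussian entries and $r(\Sigma)\ge6q$, then $\mathbb EJ\preceq(2q/\operatorname{tr}\Sigma)I$.*

*Proof.* By rotation invariance, assume $\Sigma$ is diagonal. Changing the sign of a row of $U$ shows that $\mathbb EJ$ is diagonal. Let $\Sigma_k$ be $\Sigma$ with its $k$th diagonal entry set to zero, and let $Y=U^\top\Sigma_kU$. Then $Y\preceq U^\top\Sigma U$, and $Y$ is almost surely invertible and independent of row $k$. Hence
$$
\mathbb EJ_{kk}\le\mathbb E\operatorname{tr}Y^{-1}=q\,\mathbb E(Y^{-1})_{11}.
$$
By the Schur complement formula, $1/(Y^{-1})_{11}=u_1^\top Bu_1$. Here $B=\Sigma_k^{1/2}(I-\Pi)\Sigma_k^{1/2}$, and $\Pi$ projects onto the span of $\Sigma_k^{1/2}u_2,\dots,\Sigma_k^{1/2}u_q$. With $\beta=\|\Sigma\|$, we have $\|B\|\le\beta$ and $\operatorname{tr}B\ge\operatorname{tr}\Sigma-q\beta$. Conditionally on $B$, concavity of the logarithm gives
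$$
\mathbb E\frac1{u_1^\top Bu_1}=\int_0^\infty\det(I+2sB)^{-1/2}ds\le\int_0^\infty(1+2s\beta)^{-\operatorname{tr}B/(2\beta)}ds=\frac1{\operatorname{tr}B-2\beta}.
$$
Since $(q+2)\beta\le\operatorname{tr}\Sigma/2$, this is at most $2/\operatorname{tr}\Sigma$. ∎

### B.3 Descent

**Lemma B.5.** *Let $p\in\{1,2\}$ and $S\succ0$, and suppose $g^\top PSg\ge\|g\|_p^2$ for all $g$. Put $W=P^\top HP$, and let*
$$
\kappa\ge\frac1q\operatorname{tr}(S\Sigma)\operatorname{tr}(SW)+2\operatorname{tr}(SWS\Sigma). \tag{6}
$$
*For small $\varepsilon$, method (2) with $\eta=\varepsilon^2/(6\kappa)$ and $T=\lceil72\Delta\kappa/\varepsilon^4\rceil$ achieves $\|\nabla F(\hat x)\|_p\le\varepsilon$ with probability at least $2/3$.*

*Proof.* Given $g=\nabla f(x_t;\xi_t)$, the Gaussian moment formulas yield $\mathbb E[v_t\mid g]=PSg$ and
$$
\mathbb E[v_t^\top Hv_t\mid g]=\frac1q(g^\top Sg)\operatorname{tr}(SW)+\Big(1+\frac1q\Big)g^\top SWSg .
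$$
Write $\mathbb E_t$ for expectation given the past. Since $\mathbb E_tgg^\top\preceq\Sigma+\nabla F(x_t)\nabla F(x_t)^\top$, there is $\beta=\beta(H,P,S)$ such that
$$
\mathbb E_t\,v_t^\top Hv_t\le\kappa+\beta\|\nabla F(x_t)\|^2. \tag{7}
$$
For $\eta\le1/\beta$, the Hessian bound now gives
$$
\mathbb E_tF(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|_p^2+\frac{\eta^2\kappa}2. \tag{8}
$$
Summing, $\mathbb E\|\nabla F(\hat x)\|_p^2\le2\Delta/(\eta T)+\eta\kappa\le\varepsilon^2/3$. Markov's inequality finishes the proof. ∎

## Appendix C. Omitted Proofs and Derivations

### C.1 Proof of the Upper Bound in Theorem 4.1

Diagonalizing $H^{-1/2}\Sigma H^{-1/2}$ gives an invertible $B$ and $D=\operatorname{diag}(\tau_k)\succ0$ with
$$
H=BB^\top,\qquad \Sigma=BD^2B^\top,\qquad G=BDB^\top. \tag{9}
$$
Thus $P=B^{-\top}DB^\top$ and $P^\top HP=\Sigma$. Let $M=B^\top B$, and define
$$
\tilde S=2\int_0^\infty e^{-sD}Me^{-sD}ds\succ0,\qquad\text{so that}\qquad \tilde S_{kl}=\frac{2M_{kl}}{\tau_k+\tau_l}.
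$$
Since $D\tilde S+\tilde SD=2M$, the matrix $S=B^{-\top}\tilde SB^{-1}$ solves (3). In particular, $g^\top PSg=\|g\|^2$. Furthermore,
$$
\operatorname{tr}(S\Sigma)=\sum_kM_{kk}\tau_k=\operatorname{tr}G,
$$
$$
\operatorname{tr}\big((S\Sigma)^2\big)=\sum_{k,l}M_{kl}^2\frac{4\tau_k^2\tau_l^2}{(\tau_k+\tau_l)^2}\le\sum_{k,l}M_{kl}^2\tau_k\tau_l=\operatorname{tr}(G^2).
$$
Apply Lemma B.5 with $\kappa=2\Gamma^2$. ∎

### C.2 Proof of Theorem 3.1

For $P=S=I$, the right side of (6) is at most
$$
\operatorname{tr}H\Big(\frac{\operatorname{tr}\Sigma}q+2\|\Sigma\|\Big)\le\frac{4\operatorname{tr}H\operatorname{tr}\Sigma}{3q}.
$$
This proves the upper bound.

For the lower bound, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H$. Group the eigenvectors into consecutive blocks $E_b$ of size 40, discard any remainder, and put $\lambda_b=\mu_{40b}$. Then $\operatorname{tr}H\le39\|H\|+40\sum_b\lambda_b$, so
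$$
\sum_b\lambda_b\ge\operatorname{tr}H/80. \tag{10}
$$
For an isotropic optimizer with $T$ queries, bounding the operator norm by the trace and using Lemma B.4 gives
$$
\mathcal I_b\le80\,qT/\operatorname{tr}\Sigma. \tag{11}
$$
Apply Lemma B.3 with $p=2$ and $\pi_b\propto\lambda_b$. Some block has $\mathcal I_b\ge c\Delta\sum_{b'}\lambda_{b'}/\varepsilon^4$. Combining this with (10) and (11) proves the claim. ∎

### C.3 Proofs of Theorem 3.2 and the Lower Bound in Theorem 4.1

For vectors and symmetric matrices, define the norms
$$
\|s\|_{(q)}^2=\|s\|_1^2/q+\|s\|_2^2,\qquad \|X\|_{(q)}^2=\|X\|_*^2/q+\|X\|_F^2 ,
$$
where $\|\cdot\|_*$ is the nuclear norm. Thus $\Gamma=\|G\|_{(q)}$.

**Step 1: A bound for block systems.** Suppose a block system also satisfies $\sum_b\sigma_b^2E_bE_b^\top\preceq\Sigma$ with $\sigma_b>0$. Put $s_b=\sqrt{\lambda_b}\,\sigma_b$. The matrix $\Sigma^{1/2}J_t\Sigma^{1/2}$ is an orthogonal projection of rank at most $q$. Hence
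$$
\sigma_b^2\|E_b^\top J_tE_b\|\le\|J_t^{1/2}\Sigma J_t^{1/2}\|\le1,\qquad
\sum_b\sigma_b^2\|E_b^\top J_tE_b\|\le\operatorname{tr}(\Sigma J_t)\le q .
$$
Every free optimizer with $T$ queries therefore satisfies
$$
\sigma_b^2\,\mathcal I_b\le T,\qquad \sum_b\sigma_b^2\,\mathcal I_b\le qT. \tag{12}
$$

Apply Lemma B.3 twice with $p=2$. With $\pi_b\propto s_b^2$, any block satisfying (5) gives $T\ge c\Delta\|s\|_2^2/\varepsilon^4$. With $\pi_b\propto s_b$, each block satisfying (5) has $\sigma_b^2\mathcal I_b\ge c\Delta\pi_b\|s\|_1^2/\varepsilon^4$. Summing over these blocks gives $qT\ge c\Delta\|s\|_1^2/\varepsilon^4$. Together,
$$
T_{\rm free}\ge c\,\Delta\|s\|_{(q)}^2/\varepsilon^4. \tag{13}
$$

For Theorem 3.2, use the blocks of Appendix C.2 with $\sigma_b^2=\alpha\lambda_b\operatorname{tr}\Sigma/\operatorname{tr}H$. By (10), $\|s\|_1^2\ge\alpha\operatorname{tr}H\operatorname{tr}\Sigma/6400$, and (13) proves that theorem.

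**Step 2: Only $\Lambda$ scales matter.** It remains to find blocks for Theorem 4.1. Replacing $(H,\Sigma)$ by $(aH,\Sigma/a)$ changes neither $G$, $\Lambda$ nor the attainable vectors $s$. So assume $\operatorname{tr}H=\operatorname{tr}\Sigma=m$.

Let $b_k$ be the columns of $B$ in (9), so that
$$
H=\sum_kb_kb_k^\top,\qquad G=\sum_k\tau_kb_kb_k^\top,\qquad \Sigma=\sum_k\tau_k^2b_kb_k^\top .
$$
For $X\succeq0$ we have $\|X\|_{(q)}\le\sqrt2\operatorname{tr}X$, and Cauchy–Schwarz gives $\operatorname{tr}G\le m$. Thus $\zeta:=\Gamma/(6m)<1$.

The terms of $G$ with $\tau_k\le\zeta$ have total trace at most $\zeta\operatorname{tr}H$. Those with $\tau_k\ge1/\zeta$ have total trace at most $\zeta\operatorname{tr}\Sigma$. Their combined $(q)$-norm is at most $2\sqrt2\,\zeta m\le\Gamma/2$.

Let $G_j$ be the sum of the remaining terms with $2^j\le\tau_k<2^{j+1}$. At most $2\log_2(1/\zeta)+2=\Lambda$ of these matrices are nonzero. They satisfy $G_j\preceq G$ and
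$$
\Big\|\sum_jG_j\Big\|_{(q)}\ge\frac\Gamma2,\qquad \sum_j2^{-j-1}G_j\preceq H,\qquad \sum_j2^jG_j\preceq\Sigma. \tag{14}
$$

**Step 3: Choosing the blocks.** Order the positive eigenvalues of $G_j$ decreasingly. Group their eigenvectors into consecutive blocks of size 40, discarding any remainder. For a block with smallest eigenvalue $\nu_b$, set
$$
\lambda_b=2^{-j-1}\nu_b,\qquad \sigma_b^2=2^j\nu_b,\qquad s_b=\nu_b/\sqrt2 .
$$
By (14), the blocks from any single $G_j$ meet the conditions of Step 1.

The largest 39 eigenvalues of $G_j$ have $(q)$-norm at most $40\|G\|$. The others are dominated entrywise by 40 copies of the vector $\nu$. Thus
$$
\|G_j\|_{(q)}\le40\|G\|+40\|\nu\|_{(q)} .
$$
By (14), some $j$ has $\|G_j\|_{(q)}\ge\Gamma/(2\Lambda)$. Since $\Gamma\ge160\Lambda\|G\|$, its blocks satisfy $\|\nu\|_{(q)}\ge\Gamma/(160\Lambda)$. Now (13) gives the general lower bound.

If $H$ and $\Sigma$ commute, the $b_k$ can be chosen orthogonal. The matrices $G_j$ then have orthogonal ranges, so all their blocks can be used together. For the combined vector $\nu$,
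$$
\Gamma/2\le40\Lambda\|G\|+40\|\nu\|_{(q)} .
$$
Hence $\|\nu\|_{(q)}\ge\Gamma/160$, and (13) gives the bound without $\Lambda^{-2}$. ∎

### C.4 Proof of Theorem 4.3

**The optimizer.** Fix an enumeration of all pairs of rational positive definite $d\times d$ matrices. Set
$$
M=\lceil\log(1/\varepsilon)\rceil,\qquad n=\lceil\varepsilon^{-4}M^{-3}\rceil,\qquad m=\lceil\varepsilon^{-3}\rceil .
$$
The *candidates* are the first $M$ pairs. To a candidate $(H',\Sigma')$ assign
$$
\kappa'=2\Gamma(H',\Sigma')^2,\qquad \eta'=\frac{\varepsilon^2}{480\kappa'},\qquad \delta'=\frac{n\eta'\varepsilon^2}{240}.
$$
Try the candidates in increasing order of $\kappa'$, while maintaining an anchor $x$, initially 0. An *epoch* has three steps.

1. Run $n$ steps of the current candidate's GEMZO from $x$ with step size $\eta'$, ending at $x'$.
2. Pick one of the first $n$ iterates uniformly. Estimate its gradient using $m$ queries per coordinate. If the estimate has norm at most $3\varepsilon/4$, output that iterate and halt.
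3. If $\|x'-x\|\le\varepsilon^{-5/4}$, average $m$ samples of $f(x;\xi)-f(x';\xi)$. If this average is at least $2\delta'$, record a *gain* and move the anchor to $x'$. In all other cases record a *loss*.

A candidate is dropped when its losses exceed $M$ plus three times its gains. If all candidates are dropped, the optimizer outputs the anchor.

**A good candidate.** By continuity, there is a rational pair $H_*\succeq H$, $\Sigma_*\succeq\Sigma$ whose parameter $\kappa$ is at most $4\Gamma^2$. Write $\eta,\delta$ for its other parameters. For small $\varepsilon$ it is a candidate, and all earlier candidates have $\delta'\ge\delta$.

Below, asymptotic notation refers to $\varepsilon\to0$. Its constants may depend on $H,\Sigma,\Delta,q$, but are uniform over the problem class. Both $\delta$ and $n\eta^2\kappa$ are of order $M^{-3}$.

**Number of queries.** Call the estimates in steps 2 and 3 *accurate* if their errors are at most $\varepsilon/4$ and $\delta$ respectively. Their variances are $O(\varepsilon^3)$ and $O(\varepsilon^{1/2})$. By Chebyshev's inequality, all estimates in the first
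$$
E=\lceil4\Delta/\delta\rceil+M(M+1)+1=O(M^3)
$$
epochs are accurate with probability $1-o(1)$.

Suppose this happens and the good candidate is not dropped. Each gain then lowers $F$ by at least $\delta$, so there are at most $\Delta/\delta$ gains. By the dropping rule, the optimizer halts within $E$ epochs, and its output is $\varepsilon$-stationary. It uses at most
$$
E\,\big(n+(d+1)m\big)\le C\Delta\kappa/\varepsilon^4+o(\varepsilon^{-4})
$$
queries.

**The good candidate survives.** Consider one of its epochs, started at an anchor $x_0$ with $F(x_0)\le F(0)$. Put $Z=\sum_{t<n}\|\nabla F(x_t)\|^2$. Inequalities (7) and (8) hold with $H_*,\Sigma_*$. They give $\mathbb EZ=O(\varepsilon^{-2})$.

Splitting $x_n-x_0$ into its drift and martingale parts gives
$$
\mathbb E\|x_n-x_0\|^2=O\big(\eta^2n\,\mathbb EZ+\eta^2n\big)=O(\varepsilon^{-2}).
$$
So the distance test in step 3 is passed with probability $1-o(1)$.

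By (8), $F(x_t)-\inf F+(n-t)\eta^2\kappa/2$ is a nonnegative supermartingale with initial value $O(1)$. Also $\|\nabla F\|^2\le2\|H\|(F-\inf F)$. Hence there is $K=O(1)$ such that $\max_t\|\nabla F(x_t)\|\le K$ with probability at least $0.99$. The Hessian bound gives
$$
F(x_0)-F(x_n)\ge\eta Z+\eta\sum_{t<n}\langle\nabla F(x_t),v_t-\mathbb E_tv_t\rangle-\frac{\eta^2}2\sum_{t<n}v_t^\top H_*v_t .
$$
Multiply the increments of the middle term by $\mathbf 1\{\|\nabla F(x_t)\|\le K\}$. The resulting martingale has variance $O(\eta^2\mathbb EZ)=O(\varepsilon^2)$. The subtracted term is nonnegative and has mean at most $n\eta^2\kappa/2+O(\varepsilon^2)$. By the inequalities of Chebyshev and Markov, with probability at least $0.88$,
$$
F(x_0)-F(x_n)\ge\eta Z-6n\eta^2\kappa .
$$

If $Z\ge n\varepsilon^2/40$, the right side is at least $3\delta$, and an accurate estimate in step 3 records a gain. If $Z<n\varepsilon^2/40$, at least nine tenths of the iterates have gradient norm at most $\varepsilon/2$. Choosing one of them and estimating accurately makes the optimizer halt.

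For small $\varepsilon$, each such epoch is therefore a loss with conditional probability at most $1/2$. Consider the process $(3/2)^{\text{losses}-3\cdot\text{gains}}$ for the good candidate, set to zero upon halting or upon an inaccurate estimate. It is a supermartingale, since $\frac12\cdot\frac32+\frac12\cdot\frac8{27}<1$. The probability that the candidate is dropped while all estimates are accurate is thus at most $(2/3)^M=o(1)$. ∎

### C.5 Proof of Theorem 4.4

**Upper bounds.** If $PS=\operatorname{diag}(a_i)$ with $a_i>0$ and $\sum_i1/a_i=1$, then $g^\top PSg\ge\|g\|_1^2$ by Cauchy–Schwarz. So Lemma B.5 applies with $p=1$.

In the isotropic case, take $S=I$ and $1/a_i\propto\lambda_i^{1/3}$. Then $\operatorname{tr}W=(\sum_i\lambda_i^{1/3})^3$, and we may take $\kappa=4\operatorname{tr}W\operatorname{tr}\Sigma/(3q)$.

In the free case, take diagonal $P$ and $S$ with
$$
\frac1{a_i}=\frac{s_i^{1/2}}{2\sum_js_j^{1/2}}+\frac{s_i^{2/3}}{2\sum_js_j^{2/3}},\qquad P_{ii}=\frac{\sigma_i}{\sqrt{\lambda_i}},\qquad S_{ii}=\frac{a_i}{P_{ii}} .
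$$
The right side of (6) equals
$$
\frac1q\Big(\sum_ia_is_i\Big)^2+2\sum_ia_i^2s_i^2\le\frac4q\Big(\sum_is_i^{1/2}\Big)^4+8\Big(\sum_is_i^{2/3}\Big)^3 .
$$

**Lower bounds.** Split each group into blocks of 40 coordinates, discarding the remainder. For any nonnegative function of $(\lambda,\sigma)$, its sum over the blocks is at least $1/80$ of its sum over the coordinates. Apply Lemma B.3 with $p=1$, so that (5) reads $\mathcal I_b\ge c\Delta\lambda_b/(\pi_b^3\varepsilon^4)$.

- With $\pi_b\propto\lambda_b^{1/3}$, inequality (11) gives $qT^{(1)}_{\rm iso}/\operatorname{tr}\Sigma\ge c\Delta(\sum_b\lambda_b^{1/3})^3/\varepsilon^4$.
- With $\pi_b\propto s_b^{2/3}$, the first inequality in (12) gives $T^{(1)}_{\rm free}\ge c\Delta(\sum_bs_b^{2/3})^3/\varepsilon^4$.
- With $\pi_b\propto s_b^{1/2}$, we have $s_b^2/\pi_b^3=\pi_b(\sum_{b'}s_{b'}^{1/2})^4$. Summing over the blocks satisfying (5), the second inequality in (12) gives $qT^{(1)}_{\rm free}\ge c\Delta(\sum_bs_b^{1/2})^4/\varepsilon^4$.

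These match the upper bounds. ∎
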